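\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mdframed,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\II}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Fast Rates for Online Prediction with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neu and Zhivotovskiy discovered that a learner who predicts a binary sequence with $N$ experts, and may abstain at a cost $c<\frac12$, can keep its regret bounded uniformly in time. Their main theorem states the bound $\frac{\log N}{\eta}$ for every learning rate $\eta\le 2(1-2c)$. We derive this bound, on the whole range, from one application of the convexity of the exponential function. We keep their algorithm except for the probability of abstaining. A change is unavoidable: with the original probability, the regret at $\eta=2(1-2c)$ can grow linearly, and we determine exactly the learning rates for which the original statement is true. The same short proof gives the stronger bound $\log N/\log\frac{1-c}{c}$, whose constant we show to be optimal.
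\end{abstract}

\section{Introduction}
We study the prediction of an arbitrary binary sequence with the help of $N$ \emph{experts}, in the reject option model of \citet{chow}. Besides guessing a label, the \emph{learner} may play a third action $*$, called abstention, at a fixed price $c$. The experts do not have this option.

\begin{mdframed}[leftmargin=1.2cm,rightmargin=1.2cm,skipabove=8pt,skipbelow=8pt]
\begin{center}\textbf{The prediction game with a reject option}\end{center}
In rounds $t=1,\dots,T$:
\begin{enumerate}
\item each expert $i$ announces a label $y_{t,i}\in\{0,1\}$;
\item the learner draws an action $\widehat y_t\in\{0,*,1\}$;
\item the environment, which has not seen this draw, announces $y_t\in\{0,1\}$;
\item expert $i$ pays $\ell_{t,i}=\II{y_{t,i}\ne y_t}$, and the learner pays $\widehat\ell_t=c$ if it abstained and $\widehat\ell_t=\II{\widehat y_t\ne y_t}$ if it did not.
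\end{enumerate}
\end{mdframed}
Performance is measured by the \emph{expected regret}
\[
R_T=\max_{i\in[N]}\E\Bigl[\sum_{t=1}^T(\widehat\ell_t-\ell_{t,i})\Bigr].
\]
Without abstention the optimal regret is of order $\sqrt{T\log N}$, and exponential weights attain it \citep{vovk90,lw,cbl}. Following a result of \citet{bz} in statistical learning, \citet{nz} showed that any price $c<\frac12$ removes the dependence on $T$. Their learner follows the weighted majority of the experts, except that it abstains with probability twice the relative weight of the minority. We call this the \emph{linear rule}. Their Theorem~1 asserts that $R_T\le(\log N)/\eta$ whenever the learning rate satisfies $\eta\le2(1-2c)$.

Their proof expresses the learner's loss and the so-called mix loss as functions of the weight of the mistaken experts, treating a right and a wrong majority separately. It then compares the two functions through their derivatives at both endpoints, and finishes with two Taylor estimates. Later analyses go through second-order regret bounds and offset a variance term by the savings from abstention. In this way \citet[Appendix~E]{vdh} recovers the order $\frac{\log N}{1-2c}$ from the guarantee for AdaHedge \citep{adahedge}, and \citet[Appendix~F]{vzc} obtain a bound that holds with high probability.

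We avoid both the comparison of functions and the variance term by choosing the abstention probability so that the two outcomes lead to \emph{the same} inequality. Equalizing over outcomes is a classical device from the Aggregating Algorithm \citep{vovk90,vovk98,vovk01}, which Neu and Zhivotovskiy themselves suggested as a possible way to improve their rates. Our rule is the greedy forecaster for the absolute loss \citep[Section~3.4]{cbl}, rounded to $\{0,*,1\}$ as in their paper. What we add is the observation that, for this rule, the fast rate is just the inequality $e^{bx}\le1-b+be^x$ for $b\in[0,1]$.

\paragraph{Our contributions.}
Section~\ref{sec:main} proves from scratch that $R_T\le(\log N)/\eta$ for all $\eta\le2(1-2c)$, and deduces
\[
R_T\le\frac{\log N}{2(1-2c)}\wedge\sqrt{\frac{T\log N}{2}}.
\]
These are the guarantees of Theorem~1 and Corollary~2 of \citet{nz}, with the same weights, learning rates and constants, but with a different abstention probability. For the linear rule itself, their theorem is false as stated. Section~\ref{sec:linear} gives a counterexample and proves the bound for the linear rule on the exact range where it holds. Sections~\ref{sec:lower} and~\ref{sec:ext}, which the main proof does not use, give matching lower bounds and two extensions.

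\paragraph{Notation.}
The symbols $\wedge$ and $\vee$ stand for minimum and maximum, $x_+=x\vee0$, and $[N]=\{1,\dots,N\}$. We write $\II{E}$ for the indicator of $E$. Logarithms are natural unless a base is shown.

\section{Algorithm and main result}\label{sec:main}
Fix a learning rate $\eta>0$. Give expert $i$ the weight $w_{t,i}=e^{-\eta\sum_{u<t}\ell_{u,i}}$, and let $W_t=\sum_iw_{t,i}$. Once the advice is known, the next total weight $W_{t+1}$ has two possible values, one for each label. Call them $A_t\ge B_t$. The label $k_t^*$ that leads to $A_t$ is the weighted majority vote. Every expert is right for one label and wrong for the other, so
\begin{equation}\label{eq:sum}
A_t+B_t=(1+e^{-\eta})W_t.
\end{equation}
Both values lie in $[e^{-\eta}W_t,W_t]$, so there is a unique $\alpha_t\in[0,1]$ with
\begin{equation}\label{eq:alpha}
B_t=e^{-\eta(1-\alpha_t)}A_t.
\end{equation}
This is our abstention probability.

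\begin{algorithm}[h]
\textbf{Parameter:} $\eta>0$. All weights start at $1$. \textbf{In round $t$:}
\begin{enumerate}
\item For $k\in\{0,1\}$, compute $V_t(k)=\sum_iw_{t,i}\exp(-\eta\II{y_{t,i}\ne k})$.
\item Let $k_t^*$ maximize $V_t$, and put $A_t=V_t(k_t^*)$ and $B_t=V_t(1-k_t^*)$.
\item Abstain with probability $\alpha_t=1-\frac1\eta\log\frac{A_t}{B_t}$, and otherwise play $k_t^*$.
\item After seeing $y_t$, multiply the weight of every mistaken expert by $e^{-\eta}$.
\end{enumerate}
\caption{Exponential weights with an equalizing abstention probability.}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $c<\frac12$ and $\eta>0$. If $\eta\le2(1-2c)$, or more generally if $c\le1/(1+e^\eta)$, then Algorithm~\ref{alg:main} guarantees
\[
R_T\le\frac{\log N}{\eta}.
\]
\end{theorem}
For $c>0$ the largest admissible learning rate is $\log\frac{1-c}{c}$. When $c$ is close to $\frac12$, the usual slow rate may be the better bound, and one tuning achieves both.

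\begin{corollary}\label{cor:main}
For $c<\frac12$ and $\eta=2(1-2c)\vee\sqrt{8(\log N)/T}$, Algorithm~\ref{alg:main} guarantees
\[
R_T\le\frac{\log N}{2(1-2c)}\wedge\sqrt{\frac{T\log N}{2}}.
\]
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $b=1/(1+e^\eta)$. Since $b=\frac12-\frac12\tanh\frac\eta2\ge\frac12-\frac\eta4$, either hypothesis gives $c\le b$. Averaged over the draw in round $t$, the learner's loss is
\[
h_t=c\alpha_t+(1-\alpha_t)\II{y_t\ne k_t^*}.
\]
A wrong majority thus adds $1-\alpha_t$ to $h_t$ and, by \eqref{eq:alpha}, multiplies $W_{t+1}$ by $e^{-\eta(1-\alpha_t)}$. Hence, whatever the outcome,
\begin{equation}\label{eq:key}
W_{t+1}e^{\eta h_t}
\;=\;A_te^{c\eta\alpha_t}
\;\le\;A_t\bigl(1-b+be^{\eta\alpha_t}\bigr)
\;\overset{\eqref{eq:alpha}}{=}\;\frac{A_t+B_t}{1+e^{-\eta}}
\;\overset{\eqref{eq:sum}}{=}\;W_t,
\end{equation}
where the inequality uses $c\le b$ and the convexity of the exponential. Iterating gives, for every expert $i$,
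\[
e^{\eta\sum_t(h_t-\ell_{t,i})}=w_{T+1,i}\,e^{\eta\sum_th_t}\le W_{T+1}\,e^{\eta\sum_th_t}\le W_1=N.
\]
Take logarithms and then expectations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $\eta>0$ be arbitrary for now, and define the affine function $\delta_t(x)=x\alpha_t+\frac1\eta\log(A_t/W_t)$. The first equality in \eqref{eq:key} holds for every cost, and reads $W_{t+1}e^{\eta h_t}=W_te^{\eta\delta_t(c)}$. The rest of \eqref{eq:key} shows that $\delta_t(x)\le0$ for $x\le\frac12-\frac\eta4$. Also $\delta_t(\frac12)\le\frac\eta8$, because
\[
A_te^{\eta\alpha_t/2}=e^{\eta/2}\sqrt{A_tB_t}\le e^{\eta/2}\,\frac{A_t+B_t}{2}=W_t\cosh\frac\eta2\le W_te^{\eta^2/8}.
\]
Interpolating between $\frac12-\frac\eta4$ and $\frac12$, we get
\begin{equation}\label{eq:gap}
\delta_t(x)\le\tfrac18\bigl(\eta-2(1-2x)\bigr)_+\qquad\text{for all }x\le\tfrac12.
\end{equation}
Write $\eta_0=2(1-2c)$ and $\eta_1=\sqrt{8(\log N)/T}$. Iterating as before yields
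\[
R_T\le\frac{\log N}{\eta}+\frac T8(\eta-\eta_0)_+,
\]
and the claim is that $R_T\le(\frac1{\eta_0}\wedge\frac2{\eta_1})\log N$ when $\eta=\eta_0\vee\eta_1$. This is clear if $\eta_0\ge\eta_1$. Otherwise the bound equals $(2\eta_1-\eta_0)\eta_1^{-2}\log N$, and it remains to note that $\eta_0(2\eta_1-\eta_0)\le\eta_1^2$.
\end{proof}

\section{The linear abstention rule}\label{sec:linear}
Let $s_t\le\frac12$ be the fraction of $W_t$ held by the experts who disagree with $k_t^*$. The algorithm of \citet{nz} is Algorithm~\ref{alg:main} with $\alpha_t$ replaced by $2s_t$. Their analysis correctly arrives at the requirement
\begin{equation}\label{eq:cond}
\frac{e^\eta-1}{\eta}\le2(1-c).
\end{equation}
It then deduces \eqref{eq:cond} from $\eta\le2(1-2c)$ by means of the estimate $(e^\eta-1)/\eta\le1+\eta/2$, which is false for every $\eta>0$. In particular, \eqref{eq:cond} always fails at $\eta=2(1-2c)$. The next result shows that no other proof can close this gap.

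\begin{theorem}\label{thm:linear}
Let $c<\frac12$ and $\eta>0$. If \eqref{eq:cond} holds, the linear rule guarantees $R_T\le(\log N)/\eta$. If \eqref{eq:cond} fails, then for some $N$ there is a fixed sequence of advice and outcomes on which its regret grows linearly in $T$.
\end{theorem}
\begin{proof}
The first part is a condensed form of the tangent argument of \citet{nz}. Since $e^\eta-e^{-\eta}\ge2\eta$, condition \eqref{eq:cond} implies $1-e^{-\eta}\ge2c\eta$. The learner's expected loss $h_t$ is $2cs_t$ if $y_t=k_t^*$, and $1-2(1-c)s_t$ otherwise. In these two cases $W_{t+1}/W_t$ equals, respectively,
\[
1-(1-e^{-\eta})s_t\qquad\text{and}\qquad e^{-\eta}\bigl(1+(e^\eta-1)s_t\bigr).
\]
By $1+x\le e^x$, each is at most $e^{-\eta h_t}$. Now iterate as in Theorem~\ref{thm:main}.

For the second part, put $a=e^\eta-1$ and take $N\ge3$. Let every outcome be $1$, and let the experts take turns being right: in round $t$, only the expert $i\equiv t\pmod N$ predicts $1$. In each cycle of $N$ rounds every expert loses $N-1$, so every cycle starts with equal weights. After $j<N$ rounds of a cycle, the $j$ experts who have had their turn each weigh $e^\eta$ times as much as any other. The next correct expert therefore forms a minority of relative weight $1/(N+ja)$. So every cycle adds
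\[
\rho_N=1-2(1-c)\sum_{j=0}^{N-1}\frac1{N+ja}
\]
to the regret. As $N\to\infty$, the sum tends to $\int_0^1\frac{dx}{1+ax}=\frac\eta a$. If \eqref{eq:cond} fails, then $\rho_N>0$ for all large $N$.
\end{proof}

For a concrete instance, take $c=\frac14$, $\eta=2(1-2c)=1$ and $N=5$. Since $a>1.7$,
\[
\rho_5>1-\frac32\Bigl(\frac15+\frac1{6.7}+\frac1{8.4}+\frac1{10.1}+\frac1{11.8}\Bigr)>0.02,
\]
and so $R_{500}>2>\log5$.

The error does not affect the order of the rate found by Neu and Zhivotovskiy. Comparing power series gives $(e^\eta-1)/\eta\le1/(1-\eta/2)$ for $0<\eta<2$, so $\eta=\frac{1-2c}{1-c}$ satisfies \eqref{eq:cond}. With this tuning the linear rule has regret at most $\frac{\log N}{2(1-2c)}+\frac{\log N}2$.

\section{Lower bound}\label{sec:lower}
We now check that the short proof loses nothing. Let $R^*_{T,N}$ be the minimax expected regret with $T$ rounds and $N$ experts. Part (a) below recovers Theorem~9 of \citet{nz}, which they deduce from a statistical lower bound of \citet{audibert}. Part (b) shows that the constant in Theorem~\ref{thm:main} is optimal, in the spirit of the optimality theorem of \citet{vovk98}.

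\begin{theorem}\label{thm:lower}
\emph{(a)} If $c\in[\frac14,\frac12]$, $N\ge2$ and $T\ge d=\lfloor\log_2N\rfloor$, then, with $1/0=\infty$,
\[
R^*_{T,N}\ge\frac1{40}\Bigl(\frac{d}{2(1-2c)}\wedge\sqrt{dT}\Bigr).
\]
\emph{(b)} For fixed $c\in(0,\frac12)$ and $N\to\infty$, we have $\sup_TR^*_{T,N}=(1+o(1))\log N/\log\frac{1-c}{c}$.
\end{theorem}
Both parts use independent outcomes that equal $1$ with probability $c$. Against these, no learner does better on average than always predicting $0$, while some expert does better by luck. The details are in Appendix~\ref{app:proofs}.

\section{Extensions}\label{sec:ext}
Two further settings considered by \citet{nz} need no new argument.

\subsection{Changing abstention costs}
Algorithm~\ref{alg:main} does not use $c$, and \eqref{eq:gap} concerns a single round. So for any sequence of costs $c_t\le\frac12$ and any $\eta>0$,
\[
R_T\le\frac{\log N}{\eta}+\frac18\sum_{t=1}^T\bigl(\eta-2(1-2c_t)\bigr)_+.
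\]
This implies the bound in their Proposition~5, which charges $\eta/8$ for each round with $\eta>2(1-2c_t)$.

\subsection{Multiclass classification}
With $K\ge2$ labels, compute $V_t(k)$ for every label $k$. Let $A_t=V_t(k_t^*)$ be the largest value and $B_t$ the largest among the other labels, and define $\alpha_t$ by \eqref{eq:alpha}. No expert is right for two labels, so $A_t+B_t\le(1+e^{-\eta})W_t$. Moreover, $W_{t+1}\le B_t$ whenever $y_t\ne k_t^*$. The first and last equalities of \eqref{eq:key} thus become inequalities in the required direction, as do their counterparts in the proof of the corollary. Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold unchanged.

\section{Concluding remarks}
Inequality \eqref{eq:key} says that exponential weights with learning rate $\eta$ can afford the price $1/(1+e^\eta)$ for an abstention. This price increases to $\frac12$ as $\eta\to0$, which is why every cost below $\frac12$ gives a fast rate. Theorem~\ref{thm:lower} shows that the resulting constant is exact for large $N$. We have not determined the exact minimax regret for a fixed number of experts.

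\appendix
\section{Omitted proofs}\label{app:proofs}
\subsection*{Proof of Theorem~\ref{thm:lower}}
Fix the advice in advance, and draw the outcomes independently with $\Pr(y_t=1)=c$. The actions $0,*,1$ have expected losses $c,c,1-c$, so on average every learner loses at least as much as the constant prediction $0$. Put $Z_t=2y_t-1$. Expert $i$ beats the constant prediction by $G_i=\sum_ty_{t,i}Z_t$. Averaging over the outcomes therefore gives
\[
R^*_{T,N}\ge\E\max_iG_i.
\]
Write $\gamma=1-2c$ and $S=Z_1+\dots+Z_n$, where $n$ is chosen below. Note that $\E S=-\gamma n$.

\paragraph{Part (a).}
We use a standard block construction (see, e.g., \citealp{bps}). Let $m=\frac Td\wedge\frac1{4\gamma^2}\ge1$ and $n=\lfloor m\rfloor\ge m/2$, and take $d$ disjoint blocks of $n$ rounds. The experts are the $2^d$ sequences that are constant on each block and zero elsewhere, with duplicates if $N>2^d$. Then
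\[
\E\max_iG_i=d\,\E[S_+]=\tfrac d2\bigl(\E|S|-\gamma n\bigr).
\]
Each $\E[Z_iZ_j]$ equals $1$ or $\gamma^2$, so $\E S^2\ge n$. Each $\E[Z_iZ_jZ_kZ_l]$ equals one of the three nonnegative products of second moments obtained by pairing its indices, so $\E S^4\le3(\E S^2)^2$. By H\"older's inequality,
\[
\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\sqrt{n/3}.
\]
Since $\gamma n\le\sqrt n/2$, we conclude that
\[
R^*_{T,N}\ge\frac d2\Bigl(\frac1{\sqrt3}-\frac12\Bigr)\sqrt{\frac m2}\ge\frac{d\sqrt m}{40},
\]
which is the claim.

\paragraph{Part (b).}
Let $\eta=\log\frac{1-c}{c}$. The upper bound is Theorem~\ref{thm:main}. For the lower bound, fix $\varepsilon\in(0,1)$ and let $n=\lfloor(1-\varepsilon)(\log N)/(\gamma\eta)\rfloor$. Split $T=(N-1)n$ rounds into $N-1$ blocks of length $n$. Expert $i<N$ predicts $1$ exactly on block $i$, and expert $N$ always predicts $0$. Then $G_N=0$, and the other $G_i$ are independent copies of $S$.

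Reversing all signs shows that $\Pr(S=k)=e^{-\eta k}\Pr(S=-k)$. For large $N$, the law of large numbers gives $\Pr(|S+\gamma n|\le\varepsilon\gamma n)\ge\frac12$. Therefore
\[
\Pr\bigl(S\ge(1-\varepsilon)\gamma n\bigr)\ge\tfrac12e^{-(1+\varepsilon)\eta\gamma n}\ge\tfrac12N^{\varepsilon^2-1}.
\]
By independence, some $G_i$ is at least $(1-\varepsilon)\gamma n$ with probability tending to one. As $\max_iG_i\ge0$ always,
\[
R^*_{T,N}\ge(1-o(1))(1-\varepsilon)^2\,\frac{\log N}{\eta}.
\]
Letting $\varepsilon\to0$ completes the proof. \qed

\end{document}
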